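# A Second Penalty Parameter Permits Arbitrary Bounded Penalty Weights in Sequential Quadratic Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential quadratic programming algorithms can cycle when the weights of their exact penalty function are reduced. It is shown that a second, quadratic penalty term removes this difficulty. Throughout, gradients are locally Lipschitz, the iterates are bounded, and the Hessian approximations are bounded and uniformly positive definite.

An update for the second parameter is given under which the weights may be any bounded non-negative sequence. If the constraints are regular at the cluster points, then every cluster point is a KKT point, and accuracy $\epsilon$ is reached in $O(\epsilon^{-2})$ iterations. If the linearised constraints are strictly consistent and the optimal multipliers are unique, then any sufficiently large fixed second parameter stops Powell's rule for the weights from cycling.

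When the second parameter is absent or fixed in advance, a bounded sequence of weights which exceed the multipliers by a margin guarantees convergence if and only if its increases tend to zero. In that case every rule which forgets old multipliers, in a sense made precise, fails on a problem in one variable.

## 1 Introduction

The subject of this paper is when the weights of an exact penalty function may be reduced during a Sequential Quadratic Programming (SQP) calculation. The Non-Linear Programme (NLP) considered is

$$\min_{x\in R^n} f(x)\quad\text{subject to}\quad c_i(x)=0\ \ (i\in\mathcal E),\qquad c_i(x)\le 0\ \ (i\notin\mathcal E). \tag{1}$$

The functions $f,c_1,\dots,c_m$ have locally Lipschitz gradients, and $J$ denotes the Jacobian of $c$. A feasible point is a Karush-Kuhn-Tucker (KKT) point if, for some $\lambda$,

$$\nabla f+J^T\lambda=0,\qquad \lambda_i\ge0\ \text{ and }\ \lambda_ic_i=0\quad\forall i\notin\mathcal E. \tag{2}$$

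The SQP direction is downhill for the penalty function when the weights dominate the multipliers. Much larger weights force short steps along curved constraints, and the multipliers met far from a solution can be very large. For this reason Powell [14] replaced the constant weight of Han [11] by the rule

$$\mu_i^{(k)}=\max\left\{|\lambda_i^{(k)}|,\ \tfrac12\big(\mu_i^{(k-1)}+|\lambda_i^{(k)}|\big)\right\}, \tag{3}$$

which is also used in SLSQP [12]. Chamberlain [3] showed that (3) can cycle.

The remedies known to me limit the reductions in some way. They allow only finitely many [8], keep the weight above a non-decreasing floor [5], make the departures from monotonicity summable [10], or use an interval of weights with non-decreasing ends [4]. Filter methods [7] give up the penalty function instead.

The report [1] adds a quadratic term, with its own parameter $\nu$, to the $\ell_\infty$ penalty function. Its convergence theorem assumes that both parameters change finitely often, and its local analysis finds that $\nu$ makes no difference to superlinear convergence. Here $\nu$ is shown to make a decisive difference to global convergence. The following results are proved for bounded iterates and bounded, uniformly positive definite matrices (Assumption 2.1).

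- With a suitable update for $\nu$, any bounded non-negative weights may be used, provided the cluster points are regular (Theorem 3.4). The weights need not settle down, vary slowly, or exceed the multipliers.
- With strictly consistent linearisations and unique optimal multipliers, rule (3) yields only KKT cluster points once $\nu$ exceeds a finite threshold. The update then changes $\nu$ finitely often (Theorem 4.2).
- If $\nu$ is fixed in advance, the bounded weight sequences which are safe when they exceed the multipliers by a margin are characterised exactly (Theorem 5.1). No forgetful rule is safe (Theorem 5.3).

Two ideas are borrowed. A quadratic term pays for changes of multipliers in augmented Lagrangian searches [9, 15], although there the multipliers move continuously with the step. A penalty function which appears only in the analysis is used in [6].

## 2 The Penalty Function and the Algorithm

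Unmarked norms are Euclidean, and $e$ is a vector of ones. Inequalities, maxima and the positive part $[\,\cdot\,]_+$ act on vectors componentwise.

Divide the constraints into groups $I_1,\dots,I_r$. At a point $x$, the linearised violation of constraint $i$ is $|c_i+\nabla c_i^Tp|$ if $i\in\mathcal E$, and $[c_i+\nabla c_i^Tp]_+$ otherwise. Let $l_j(p)$ be the largest of these over $i\in I_j$, and put $\theta(x)=l(0)\in R^r$. The penalty function is

$$\Phi(\mu,\nu;x)=f(x)+P(\theta(x)),\qquad P(z)=\mu^Tz+\tfrac12\nu\|z\|^2, \tag{4}$$

where $\mu\ge0$ is the vector of weights and $\nu\ge0$ is a scalar. The choice $r=1$ gives the penalty function of [1]. The choice $r=m$, $\nu=0$ gives that of [14].

For a positive definite $H$, the search direction $p$ is the unique minimiser of

$$\Psi(p)=f+\nabla f^Tp+\tfrac12p^THp+P(l(p))\quad\text{subject to}\quad\|p\|_\infty\le\Delta, \tag{5}$$

where $\Delta>0$ is fixed. Write $\zeta=l(p)$, and let $D=\Psi(0)-\Psi(p)$ be the predicted reduction.

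Replacing $l(p)$ by a variable $z\ge l(p)$ turns (5) into a convex quadratic programme (QP). The pair $(p,\zeta)$ solves this QP and $(0,\theta)$ is feasible for it. Expanding the objective about the solution gives

$$D\ge\tfrac12p^THp+\tfrac12\nu\|\zeta-\theta\|^2. \tag{6}$$

If $\|p\|_\infty<\Delta$ then the QP's multipliers provide a vector $\lambda$ with

$$\nabla f+Hp+J^T\lambda=0. \tag{7}$$

For $i\notin\mathcal E$ one has $\lambda_i\ge0$, and $\lambda_i=0$ whenever $c_i+\nabla c_i^Tp<0$.

The *ordinary QP* is (5) with the extra constraint $l(p)=0$. When it is feasible, its solution and multipliers are characterised by feasibility, by $\lambda_i\ge0$ for $i\notin\mathcal E$, and by

$$\lambda^T(c+Jp)=0,\qquad(\nabla f+Hp+J^T\lambda)^T(d-p)\ge0\quad\text{whenever }\|d\|_\infty\le\Delta. \tag{8}$$

For these multipliers put $\Lambda_j=\sum_{i\in I_j}|\lambda_i|$. If $\mu\ge\Lambda$ then $P(l(d))\ge\lambda^T(c+Jd)$ for all $d$. Hence, by (8), the solution of the ordinary QP solves (5), and $\zeta=0$.

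**Algorithm B.**

1. INITIALIZATION. Choose $x^{(1)}$ and $\rho\in(0,\frac14]$. Set $k=1$, $\nu^{(1)}=1$, $\bar\mu^{(0)}=0$ and $S=0$.

2. CHOOSE THE MATRIX AND THE WEIGHTS. Select $H^{(k)}$, and select $\mu^{(k)}\ge0$ in any way.

3. SOLVE THE QP. Obtain $p^{(k)}$, $\zeta^{(k)}$ and $D^{(k)}$ from (5). Select a second order correction $t^{(k)}$, which may be zero.

4. DO THE ARC SEARCH. Let $\alpha^{(k)}$ be the first of $1,\frac12,\frac14,\dots$ for which
$$\Phi(x^{(k)})-\Phi(x^{(k)}+\alpha p^{(k)}+\alpha^2t^{(k)})\ge\rho\alpha D^{(k)}, \tag{9}$$
where $\Phi$ has the parameters $\mu^{(k)},\nu^{(k)}$. The accepted point is $x^{(k+1)}$, and $R^{(k)}$ is the corresponding left hand side of (9).

5. UPDATE THE SECOND PARAMETER. Set $\bar\mu^{(k)}=\max\{\bar\mu^{(k-1)},\mu^{(k)}\}$, and add to $S$ the quantity
$$G^{(k)}=(\bar\mu^{(k)}-\mu^{(k)})^T(\theta^{(k+1)}-\theta^{(k)})-\tfrac12R^{(k)}. \tag{10}$$
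Set $\nu^{(k+1)}=2\nu^{(k)}$ and reset $S=0$ if either

   (i) $S>(\nu^{(k)})^{-1/2}$, or

   (ii) $\zeta^{(k)}\ne0$ and $\nu^{(k)}D^{(k)}\le1$.

   Otherwise set $\nu^{(k+1)}=\nu^{(k)}$. Increment $k$ and go to step 2.

The running maximum $\bar\mu$ enters neither the QP nor the arc search. A *run* is any infinite sequence generated by steps 2–4, however $\nu$ is chosen. Superscripts are dropped when a single iteration is discussed, and $\theta^+$ then denotes $\theta^{(k+1)}$.

**Assumption 2.1** *The iterates lie in a compact set $X$. There are constants $0<h\le\bar h$ and $\tau\ge0$ such that the eigenvalues of each $H^{(k)}$ lie in $[h,\bar h]$, and $\|t^{(k)}\|\le\tau\|p^{(k)}\|^2$.*

This assumption is made for all runs. All trial points then lie in a fixed bounded set. Hence there is an $L>0$ such that, at $x(\alpha)=x+\alpha p+\alpha^2t$ with $0\le\alpha\le1$,

$$|f(x(\alpha))-f-\alpha\nabla f^Tp|\le L\alpha^2\|p\|^2,\qquad \theta(x(\alpha))\le(1-\alpha)\theta+\alpha\zeta+L\alpha^2\|p\|^2e. \tag{11}$$

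**Lemma 2.2** *Condition (9) holds whenever $s=L\alpha\|p\|^2$ satisfies*

$$s\left(1+\|\mu\|_1+\nu\|\zeta\|_1+\tfrac12r\nu s\right)\le(1-\rho)D. \tag{12}$$

*Each arc search is finite. If $\mu$ and $\nu$ are bounded then $\alpha^{(k)}$ is bounded away from zero.*

**Proof.** The function $P$ is convex and non-decreasing on the non-negative orthant. So (11) gives $P(\theta(x(\alpha)))\le(1-\alpha)P(\theta)+\alpha P(\zeta+se)$, and therefore

$$\Phi(x(\alpha))-\Phi(x)\le-\alpha D+\alpha\big[s+P(\zeta+se)-P(\zeta)\big].$$

The square bracket is the left hand side of (12). The other claims follow because $s\le2L\alpha D/h$ by (6), and $p$ and $\zeta$ are bounded. ∎

## 3 Convergence

A cycle arises when infeasibility is acquired at a low weight and removed at a high one. The main step below shows that, unless $D=O(1/\nu)$, an accepted step acquires too little infeasibility for any later change of weights to cancel its reduction.

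**Definition 3.1** *A feasible point is regular if the Mangasarian-Fromovitz constraint qualification (MFCQ) holds there. An infeasible point is regular if it is not stationary for $\|\theta\|$, that is, if $\|l(d)\|<\|\theta\|$ for some $d$.*

In the next two lemmas the run has $0\le\mu^{(k)}\le Me$ and $\nu^{(k)}\ge1$, and all its cluster points are regular. The letter $C$ denotes positive constants independent of $k$. If every point of $X$ is regular, they depend only on the problem, $X$, $M$, $\rho$, $\Delta$, $h$, $\bar h$ and $\tau$.

**Lemma 3.2** *In every iteration*

$$\nu\left(\|\theta\|^2+\|\zeta\|^2+\|\theta^+\|^2\right)\le C(D+1/\nu), \tag{13}$$

$$R\ge C^{-1}\min\left\{D,\sqrt{D/\nu}\right\}. \tag{14}$$

**Proof.** First it is shown that each regular point $\bar x$ has a neighbourhood, and a constant $\gamma>0$, such that at each $x$ in the neighbourhood some $d$ satisfies

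$$\|d\|_\infty\le\Delta,\qquad\|d\|\le C\|\theta\|,\qquad\|l(d)\|^2\le(1-\gamma)\|\theta\|^2. \tag{15}$$

If $\bar x$ is infeasible, the convexity of $\|l(\cdot)\|$ allows the vector in Definition 3.1 to be shortened until it obeys the bound. Then (15) holds near $\bar x$ by continuity.

If $\bar x$ is feasible, the MFCQ provides two vectors at each nearby $x$. The first, $d_1=O(\|\theta\|)$, solves the linearised equalities. The second, $d_2$, is bounded and orthogonal to the equality gradients, and has $\nabla c_i^Td_2\le-1$ for the inequalities active at $\bar x$. For a large constant $C'$ and a small neighbourhood, $d=d_1+C'\|\theta\|d_2$ obeys the bound and has $l(d)=0$.

Finitely many such neighbourhoods contain all but finitely many iterates. At these iterates (15) gives

$$D\ge\Psi(0)-\Psi(d)\ge\tfrac12\gamma\nu\|\theta\|^2-C\|\theta\|\ge\tfrac14\gamma\nu\|\theta\|^2-C^2/(\gamma\nu).$$

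Thus $\nu\|\theta\|^2\le CE$, where $E=D+1/\nu$. Enlarging $C$ covers the remaining iterates. When all of $X$ is regular the neighbourhoods can be chosen to cover $X$, and no enlargement is needed.

By (6), $\nu\|\zeta\|^2\le CE$ as well. Since $P(z)\le\nu\|z\|^2+rM^2/(2\nu)$, both $P(\theta)$ and $P(\zeta)$ are at most $CE$. The definition of $D$ and (6) then give $|\nabla f^Tp|\le CE$. The accepted step does not increase $\Phi$, so (11) yields

$$\tfrac12\nu\|\theta^+\|^2\le P(\theta)+|\nabla f^Tp|+L\|p\|^2\le CE.$$

This proves (13).

By (13), $\nu\|\zeta\|_1\le C(1+\sqrt{\nu D})$. The left hand side of (12) is therefore at most $C\alpha D(1+\sqrt{\nu D}+\alpha\nu D)$. So the accepted step has $\alpha\ge C^{-1}(1+\sqrt{\nu D})^{-1}$, and (9) gives (14). ∎

**Lemma 3.3** *If $\nu D\ge1$ then*

$$\big\|[\theta^+-\theta]_+\big\|\le C(\nu D)^{-1/4}R.$$

**Proof.** Put $\omega=(\nu D)^{-1/4}\le1$, so that $\sqrt{D/\nu}=\omega^2D$. If the accepted step has $\alpha\le\omega$, then (6) and (11) give

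$$\big\|[\theta^+-\theta]_+\big\|\le\alpha\|\zeta-\theta\|+C\alpha^2\|p\|^2\le\sqrt2\,\alpha\omega^2D+C\alpha^2D\le C\omega\alpha D.$$

If $\alpha>\omega$, then (13) gives

$$\big\|[\theta^+-\theta]_+\big\|\le\|\theta^+\|\le C\omega^2D\le C\omega\alpha D.$$

In both cases $\alpha D\le R/\rho$. ∎

By Lemma 3.3 there is a constant $K\ge1$ such that

$$\nu D>K\quad\Longrightarrow\quad M\big\|[\theta^+-\theta]_+\big\|_1\le\tfrac14R. \tag{16}$$

An iteration will be called *small* if $\nu D\le K$. In a small iteration (13) gives

$$D+\|\theta\|+\|\theta^+\|\le C/\nu. \tag{17}$$

**Theorem 3.4** *Let Algorithm B be applied to (1). Given:*

1. *Assumption 2.1 holds.*
2. *The weights satisfy $0\le\mu^{(k)}\le Me$, and are otherwise arbitrary.*
3. *Every cluster point of the iterates is regular.*

*Then every cluster point is a KKT point. Moreover, for each $\epsilon\in(0,1]$ there is a $k\le C\epsilon^{-2}$ such that*

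$$D^{(k)}\le\epsilon^2\quad\text{and}\quad\|\theta^{(k)}\|\le\epsilon. \tag{18}$$

**Proof.** The reductions $R^{(k)}$ refer to different penalty functions. It is shown first that they are nevertheless summable, and both claims are then deduced from this.

By (16), $G^{(k)}\le0$ unless iteration $k$ is small. Test (i) can succeed only when $G^{(k)}>0$, and test (ii) only when $\nu D\le1$. Hence $\nu$ is doubled only in small iterations. Also, by (17), $G^{(k)}\le C/\nu^{(k)}$ for all $k$.

Call the iterations sharing one value of $\nu$ a *stage*. Within a stage $S$ never exceeds $\nu^{-1/2}+C/\nu$. Successive stages have $\nu=1,2,4,\dots$, and so

$$\sum_{k=1}^NG^{(k)}\le C\qquad\forall N. \tag{19}$$

Let $V^{(k)}=\Phi(\bar\mu^{(k)},\nu^{(k)};x^{(k)})$. By (4) and (10),

$$V^{(k+1)}-V^{(k)}=-\tfrac12R^{(k)}+G^{(k)}+(\bar\mu^{(k+1)}-\bar\mu^{(k)})^T\theta^{(k+1)}+\tfrac12(\nu^{(k+1)}-\nu^{(k)})\|\theta^{(k+1)}\|^2.$$

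The third terms on the right have a bounded sum, because $\theta$ is bounded and $\bar\mu$ is bounded and non-decreasing. The fourth term vanishes unless $\nu$ is doubled, and is then at most $C/\nu^{(k)}$ by (17). These terms also have a bounded sum. As $V^{(k)}\ge\min_Xf$, inequality (19) gives

$$\sum_{k=1}^\infty R^{(k)}\le C. \tag{20}$$

If $\nu$ is bounded then (14) and (20) give $D^{(k)}\to0$. Test (ii) eventually fails at every iteration, so $\zeta^{(k)}=0$ for all large $k$, and (6) gives $\theta^{(k)}\to0$. If $\nu$ is unbounded then, by (17), $D^{(k)}\to0$ along the iterations in which $\nu$ is doubled. In either case $\liminf D^{(k)}=0$.

Suppose a cluster point $\bar x$ is not a KKT point. Then there are $\sigma>0$ and a ball $B$ centred on $\bar x$ such that

$$D^{(k)}\ge\sigma\quad\text{for all large }k\text{ with }x^{(k)}\in B. \tag{21}$$

To see this, suppose first that $\bar x$ is infeasible. Then $\nu$ is unbounded, and (21) follows from (13). Suppose next that $\bar x$ is feasible and (21) fails. Then $x^{(k)}\to\bar x$ and $p^{(k)}\to0$ along a subsequence. Equation (7) eventually holds on it, with zero multipliers for the inequalities inactive at $\bar x$. The MFCQ bounds these multipliers, and a limit of them satisfies (2), which is a contradiction.

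Since $\liminf D^{(k)}=0$, the iterates lie outside $B$ infinitely often. They also return arbitrarily close to its centre. So the steps which start in $B$ have infinite total length. However, for large $k$ each such step satisfies

$$\|x^{(k+1)}-x^{(k)}\|\le C\alpha^{(k)}\le CR^{(k)}/(\rho\sigma),$$

which contradicts (20). Every cluster point is therefore a KKT point.

Finally, consider the iterations before (18) first holds. By (17), any of them which doubles $\nu$ has $\nu\le C\epsilon^{-2}$. Hence $\nu\le C\epsilon^{-2}$ in all of them, and there are $O(1+\log(1/\epsilon))$ doublings. In each of the others, either $\zeta\ne0$ and $D>1/\nu$, or $\zeta=0$ and $D\ge\frac12\|\theta\|^2$. Because (18) fails, both cases give $D\ge\epsilon^2/C$. Then $R\ge\epsilon^2/C$ by (14), and (20) limits the number of these iterations to $C\epsilon^{-2}$. ∎

For small $\epsilon$, a point satisfying (18) is an approximate KKT point. Indeed (6) and (7) give $\|\nabla f+J^T\lambda\|=O(\epsilon)$, and $c_i=O(\epsilon)$ whenever $\lambda_i\ne0$.

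Item 2 can be enforced by capping the weights, and the cap need not exceed the optimal multipliers. If item 3 fails, then some cluster point is an infeasible stationary point of $\|\theta\|$ or a feasible point violating the MFCQ. These are the usual exceptional outcomes for a local method.

## 4 Weights which Follow the Multipliers

Theorem 3.4 allows $\nu$ to grow without bound. Conditions are now given under which it does not, so that the quadratic term becomes negligible near a solution.

Fix $\kappa\ge1$, $\delta\ge0$ and $\mu^{(0)}\ge0$. Let $w^{(k)}=\kappa\Lambda^{(k)}+\delta e$, where $\Lambda^{(k)}$ comes from the ordinary QP at $x^{(k)}$. The weights are said to *follow the multipliers* if

$$w^{(k)}\le\mu^{(k)}\le\max\{\mu^{(k-1)},w^{(k)}\}\qquad\forall k. \tag{22}$$

Thus a weight is raised only when it must be, and may be lowered as far as $w^{(k)}$ at any time. Rule (3) satisfies (22) with $r=m$, $\kappa=1$ and $\delta=0$. So does the memoryless rule $\mu^{(k)}=\Lambda^{(k)}$. Under (22) every $\zeta^{(k)}$ is zero.

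**Assumption 4.1**

*(a) The linearised constraints are strictly consistent on $X$. That is, at each $x\in X$ the equality gradients are linearly independent, and some $d$ with $\|d\|_\infty<\Delta$ satisfies the linearised equalities and strictly satisfies the linearised inequalities.*

*(b) Each KKT point in $X$ has only one multiplier vector.*

**Theorem 4.2** *Let Assumption 4.1 hold. There is a $\bar\nu\ge1$, depending only on the problem, $X$, and the constants $\rho,\Delta,h,\bar h,\tau,\kappa,\delta,\mu^{(0)}$, such that the following hold for all runs satisfying Assumption 2.1 and (22).*

*(a) If $\nu$ is held at any value $\nu\ge\bar\nu$, then $\sum D^{(k)}<\infty$ and every cluster point is a KKT point.*

*(b) If $\nu$ is updated as in Algorithm B, then it changes finitely often, and the same conclusions hold.*

**Proof.** The plan is to construct auxiliary weights $\hat\mu\ge\mu$ which are close to $\mu$ near KKT points, and which can rise only in proportion to the distance moved.

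Let $\mathcal Q$ be the set of $(x,H,p,\lambda)$ such that $x\in X$, the eigenvalues of $H$ lie in $[h,\bar h]$, and $(p,\lambda)$ solves the ordinary QP. This set is closed. Suppose it is unbounded. Dividing (8) by $\|\lambda\|$ and taking limits gives a point of $X$ and a unit vector $\lambda$, non-negative outside $\mathcal E$, such that $\lambda^T(c+Jd')\ge0$ whenever $\|d'\|_\infty\le\Delta$. The choice $d'=d$ from Assumption 4.1(a) shows that the inequality multipliers vanish. The affine function $\lambda^T(c+Jd')$ is then zero, and so minimal, at the interior point $d$. Hence $J^T\lambda=0$, contrary to linear independence.

So $\mathcal Q$ is compact, and (22) gives $w^{(k)}\le\mu^{(k)}\le Me$ for some $M$. Every point of $X$ is regular, so (13)–(17) hold with constants independent of the run.

Put $\eta=\rho h/(8rL)$. There is a $\sigma>0$ such that any two members of $\mathcal Q$ satisfy

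$$\|p\|\le\sigma\ \text{ and }\ \|x-x'\|\le\sigma\quad\Longrightarrow\quad\kappa\|\lambda-\lambda'\|_1\le\eta. \tag{23}$$

Otherwise compactness would give two members with $x=x'$, $p=0$ and $\lambda\ne\lambda'$. Then $x$ is a KKT point, so $p'=0$ also. Both $\lambda$ and $\lambda'$ then satisfy (2), contrary to Assumption 4.1(b).

Define, componentwise,

$$u(x)=\sup_{i\ge1}\left\{w^{(i)}-\frac M\sigma\|x-x^{(i)}\|\,e\right\},\qquad\hat\mu^{(k)}=\max\{\mu^{(k)},u(x^{(k)})\}.$$

Each component of $u$ has Lipschitz constant $M/\sigma$, and $w^{(k)}\le u(x^{(k)})\le Me$. Terms with $\|x-x^{(i)}\|>\sigma$ are non-positive. So (23) gives $u(x^{(k)})\le w^{(k)}+\eta e$ whenever $\|p^{(k)}\|\le\sigma$. Therefore

$$0\le\hat\mu^{(k)}-\mu^{(k)}\le Me,\qquad\text{and}\qquad\hat\mu^{(k)}-\mu^{(k)}\le\eta e\ \text{ if }\|p^{(k)}\|\le\sigma. \tag{24}$$

The upper bound in (22) gives

$$\hat\mu^{(k+1)}\le\max\{\mu^{(k)},u(x^{(k+1)})\}\le\hat\mu^{(k)}+\frac M\sigma\|x^{(k+1)}-x^{(k)}\|\,e. \tag{25}$$

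It is now shown that, in any iteration with $\nu$ sufficiently large,

$$(\hat\mu-\mu)^T(\theta^+-\theta)\le\tfrac14R\qquad\text{and}\qquad(\hat\mu^+-\hat\mu)^T\theta^+\le\tfrac14R. \tag{26}$$

If $\|p\|\le\sigma$, then (11) and (24) bound the first left hand side by $\eta rL\alpha^2\|p\|^2\le2\eta rLR/(\rho h)=\frac14R$. If $\|p\|>\sigma$, then $D>\frac12h\sigma^2$, and (16) applies once $\nu\ge2K/(h\sigma^2)$.

For the second inequality, note that $\|\theta^+\|\le C\sqrt{D/\nu}$. When $\nu D\ge1$ this follows from (13). When $\nu D<1$, relations (6) and (11) with $\zeta=0$ give $\|\theta^+\|\le\sqrt{2D/\nu}+CD$, and $D\le\sqrt{D/\nu}$. Hence, by (25),

$$(\hat\mu^+-\hat\mu)^T\theta^+\le C\alpha\|p\|\sqrt{D/\nu}\le C\nu^{-1/2}R.$$

Choose $\bar\nu$ so that (26) holds whenever $\nu\ge\bar\nu$.

For (a), inequalities (26) show that $\Phi(\hat\mu^{(k)},\nu;x^{(k)})$ falls by at least $\frac12R^{(k)}$ in iteration $k$. So $\sum R^{(k)}<\infty$, and Lemma 2.2 gives $\sum D^{(k)}<\infty$. Thus $p^{(k)}\to0$, and the compactness of $\mathcal Q$ shows that each cluster point is a KKT point.

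For (b), test (ii) never succeeds. Put $U^{(k)}=(\bar\mu^{(k)}-\hat\mu^{(k)})^T\theta^{(k)}$. As $\bar\mu$ is non-decreasing, (10) and (26) give

$$G^{(k)}\le U^{(k+1)}-U^{(k)}\quad\text{whenever }\nu^{(k)}\ge\bar\nu.$$

Suppose a stage with $\nu\ge\bar\nu$ ends at iteration $N$, which must be small. Let $j$ be the first small iteration of that stage. The earlier iterations of the stage have $G^{(k)}\le0$. So test (i) and (17) give

$$\nu^{-1/2}<S\le U^{(N+1)}-U^{(j)}\le M\left(\|\theta^{(N+1)}\|_1+\|\theta^{(j)}\|_1\right)\le C/\nu.$$

This is impossible for large $\nu$, so $\nu$ is eventually constant. The remaining claims follow from (20), Lemma 2.2 and Theorem 3.4. ∎

The next result shows that early multipliers leave no trace in the limiting weights, and that fast local convergence is retained. The argument for its second part is the standard one [2, 13].

**Corollary 4.3** *In Theorem 4.2(b), let $\mu^{(k)}=\max\{w^{(k)},\frac12(\mu^{(k-1)}+w^{(k)})\}$, and suppose $x^{(k)}\to x^*$. Let $\lambda^*$ be the multiplier vector at $x^*$, and put $\mu^*=\kappa\Lambda^*+\delta e$. Then*

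$$\mu^{(k)}+\nu^{(k)}\theta^{(k)}\to\mu^*,\qquad\liminf\alpha^{(k)}\ge\min\left\{1,\frac{(1-\rho)h}{4L(1+\|\mu^*\|_1)}\right\}.$$

*Suppose also that $\delta>0$, that $f$ and $c$ are $C^2$, and that linear independence, strict complementarity and second order sufficiency hold at $x^*$. Let $A$ be the active set and $W$ the Hessian of the Lagrangian there, and let $\Pi$ project onto the null space of $J_A(x)$. Suppose $\Pi(H-W)p=o(\|p\|)$, and that eventually $t$ is the least norm solution of $J_At=-c_A(x+p)$. Then $\alpha^{(k)}=1$ for all large $k$, and the convergence is Q-superlinear.*

**Proof.** Compactness of $\mathcal Q$ and uniqueness give $\lambda^{(k)}\to\lambda^*$, so $w^{(k)}\to\mu^*$. Also

$$0\le\mu^{(k)}-w^{(k)}\le\tfrac12(\mu^{(k-1)}-w^{(k-1)})+o(1),$$

so $\mu^{(k)}\to\mu^*$. The bound on $\alpha^{(k)}$ follows from (12), since $\zeta=0$ and $\nu s\to0$.

Under the further conditions, eventually $c_A+J_Ap=0$, $t=O(\|p\|^2)$ and $c_A(x+p+t)=O(\|p\|^3)$. Expanding the Lagrangian and using (7) gives

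$$\Phi(x)-\Phi(x+p+t)=D+\tfrac12p^T(H-W)p+o(\|p\|^2)=D+o(\|p\|^2+\|c_A\|).$$

Moreover $D=\frac12p^THp+P(\theta)-\lambda^Tc\ge C^{-1}(\|p\|^2+\|c_A\|)$, because $\delta>0$ and strict complementarity holds. So $\alpha=1$ is accepted.

Finally let $y=x+p-x^*$. Both $J_Ay$ and $\Pi Wy$ are $o(\|x-x^*\|+\|p\|)$. Linear independence and second order sufficiency give $y=o(\|x-x^*\|)$, and the same then holds for $y+t$. ∎

## 5 The Need for the Second Parameter

In this section $r=1$, $t=0$, and $\nu\ge0$ is constant. The classical penalty function is the case $\nu=0$. Replacing $f(x)$, $c(x)$ and $H$ by $f(\beta x)$, $c(\beta x)$ and $\beta^2H$ merely divides the iterates and steps by $\beta$. The bound in (5) can therefore be made inactive in the examples, and it is ignored.

The two theorems use a single inequality constraint in one variable. It is any smooth function with $c'>0$ everywhere and

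$$c(x)=x-10\ \ (x\le1),\qquad c(x)=\tfrac14(x+1)\ \ (x\ge3). \tag{27}$$

The objective will equal $-\frac12\varepsilon x^2$ on $[0,1]$, for some $\varepsilon>0$. From $x\in(0,\frac12]$ the choice $H=\varepsilon$ gives $p=x$, a zero multiplier, and a reduction of $3D$. This *doubling step* is accepted whatever the weight.

**Theorem 5.1** *Fix $\nu\ge0$, and let $\{\mu^{(k)}\}$ be bounded and bounded away from zero. The following are equivalent.*

*(a) $[\mu^{(k+1)}-\mu^{(k)}]_+\to0$.*

*(b) On every problem, every run with these weights which satisfies Assumption 2.1, has feasible ordinary QPs, and has $\inf_k(\mu^{(k)}-\Lambda^{(k)})>0$, has only KKT cluster points.*

**Proof.** Assume (a), and let $\mu^{(k)}\ge\Lambda^{(k)}+\delta$ with $\delta>0$. The weight $\mu-\delta$ gives the same $p$ as $\mu$, with predicted reduction $D-\delta\theta$. Hence $D\ge\delta\theta$, and Lemma 2.2 gives $\theta^{(k)}\le CR^{(k)}$. For large $k$ it follows that

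$$(\mu^{(k+1)}-\mu^{(k)})\theta^{(k+1)}\le\tfrac12R^{(k+1)}.$$

So $\Phi(\mu^{(k)},\nu;x^{(k)})-\frac12R^{(k)}$ falls by at least $\frac12R^{(k)}$ in iteration $k$. This quantity is at least $\min_Xf$. Therefore $R^{(k)}$, $D^{(k)}$ and $p^{(k)}$ tend to zero. The multipliers are bounded by the weights, so taking limits in (8) gives (b).

Now suppose (a) fails, and let $M$ bound the weights. By passing to a subsequence, one finds $b,g>0$ and indices $k_j$, with $k_{j+1}\ge k_j+3$, such that

$$\mu^{(k_j)}\le b-g,\qquad\mu^{(k_j+1)}\ge b+g.$$

Put $\varepsilon=g/3$, and choose an integer $q\ge1$ with $2^{-q}(M+\nu)\le g/2$. Let $f$ be smooth, with

$$f=M\ \ (x\le-2),\qquad f=-\tfrac12\varepsilon x^2\ \ (0\le x\le1),\qquad f=-b-\tfrac12\nu+\varepsilon(x-3)\ \ (x\ge3).$$

Thus $\Phi(3)=\mu-b$. Start at $2^{1-k_1}$, so that doubling steps reach $x=1$ in iteration $k_1$.

Su8pose $x=1$ in iteration $k_j$. The choice $H=\varepsilon/2$ gives $p=2$, a zero multiplier, and $D=\varepsilon$. The reduction is at least $g-\frac12\varepsilon>D$, so the next iterate is $3$.

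At $x=3$ put $N=k_{j+1}-k_j-2\ge1$ and $p=-2^q(3-2^{-N})$, and choose $H=\varepsilon/|p|$. As $p\le-5$, this $p$ solves the QP with a zero multiplier. Trial values $\alpha>2^{-q}$ give points $x\le-2$, where $\Phi=M>\Phi(3)$, and are rejected. The value $\alpha=2^{-q}$ gives the point $2^{-N}$ and a reduction of at least $g$, whereas

$$\alpha D=2^{-q}\left(\mu+\tfrac12\nu+\tfrac12\varepsilon|p|\right)\le\tfrac12g+\tfrac32\varepsilon=g.$$

This step is accepted, and $N$ doubling steps return the iterate to $1$ in iteration $k_{j+1}$.

All the matrices lie in $[2^{-q}\varepsilon/3,\varepsilon]$, and all the multipliers vanish. The infeasible point $3$ is a cluster point, so (b) fails. ∎

A practical rule reacts to the run rather than prescribing a sequence. To cover this case, let a *rule* be any way of choosing $\mu^{(k)}\ge\Lambda^{(k)}$ from all that has been computed, up to and including the current ordinary QP. Call an iteration *idle* if its iterate is strictly feasible and its multipliers are zero.

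**Definition 5.2** *A rule is forgetful if there is a constant $a\ge0$ with the following property. After any finite initial part of any run there is an $N\ge2$ such that, if the next $N$ iterations are idle, the weight in the last of them is at most $a$.*

The delay $N$ may depend on the past in any way. Rule (3) is forgetful. So is a rule which takes the largest of the last hundred multipliers, and so is the slowly decaying rule $\mu^{(k)}=\max\{\Lambda^{(k)}+\delta,(1-1/k)\mu^{(k-1)}\}$.

**Theorem 5.3** *Fix $\nu\ge0$ and a forgetful rule. There is a smooth problem with the constraint (27), and a run satisfying Assumption 2.1, in which the same infeasible point occurs infinitely often.*

**Proof.** Put $F=a+\nu+2$. Let $f$ be smooth, with $f=-\frac12x^2$ on $[0,1]$ and

$$f(-1)=1,\qquad f'(-1)=-1,\qquad f(3)=f'(3)=-F.$$

Start at $x=3$ with $H=1$. The ordinary QP gives $p=-4$ and $\Lambda=4F+16$. Hence $P(\theta)=\mu+\frac12\nu\ge4F+16$, and $D\le P(\theta)$. The unit step reduces $\Phi$ by $P(\theta)-F-1\ge\frac12D$, so the next iterate is $-1$.

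Take $N$ from Definition 5.2 for the run so far. At $x=-1$ choose $H=1/(1+2^{2-N})$. The iteration is idle, with $p=1+2^{2-N}$ and $D\le1$. The reduction is at least $1$, so the next iterate is $2^{2-N}$. After $N-2$ doubling steps the iterate is $1$.

Now choose $H=\frac12$, which gives $p=2$ and $D=1$. This is the $N$th consecutive idle iteration, so $\mu\le a$. The reduction is $F-\frac12-\mu-\frac12\nu>1$. The iterate therefore returns to $3$, and the construction is repeated. All the matrices lie in $[\frac12,1]$. ∎

In particular, consider a rule which reads only the multipliers and the values of $\theta$. If it guarantees convergence with $\nu=0$, then for every $a$ there is a history after which the weight remains above $a$ through any number $N\ge2$ of idle iterations. In contrast, Algorithm B converges with no memory in the weights at all.

The last example shows that, for arbitrary weights, no fixed $\nu$ suffices even on one convex problem. It also shows that the order $1/\nu$ in (16) cannot be improved.

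**Example 5.4** Minimise $\frac12x_1^2$ subject to $x_2+x_1^2\le0$. Let $s>0$ be small, with $\nu s^2\le\frac12$, and put

$$x'=(-2s,-4s^2),\qquad x''=(s,0),\qquad H_0=\begin{pmatrix}1+\xi^2&-\xi\\-\xi&1\end{pmatrix},\qquad\xi=\tfrac43s.$$

Use $\mu=\frac12$ and $H=\frac23H_0$ at $x'$. Use $\mu=3$ and $H=\frac13H_0$ at $x''$. At each point the QP has a zero multiplier, and its unit step leads to the other point. For these steps

$$D'=3s^2,\quad R'=s^2-\tfrac12\nu s^4,\qquad D''=\tfrac92s^2+\tfrac12\nu s^4,\quad R''=\tfrac32s^2+\tfrac12\nu s^4.$$

Both satisfy (9), so the run cycles. For large $\nu$, the choice $s^2=1/(2\nu)$ gives $D\ge3/(2\nu)$ in every iteration.

## 6 Concluding Remarks

The second penalty parameter does not improve the order of convergence, but it changes what may safely be done with the weights. Under Assumption 2.1 and regularity of the cluster points, step 5 makes any bounded heuristic for the weights convergent, with no extra function evaluations or QPs. Under Assumption 4.1, weights which follow the multipliers need only a finite value of $\nu$.

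Several limits should be noted.

- The analysis uses Lipschitz gradients, uniformly positive definite matrices and corrections of order $\|p\|^2$. The fixed parameter theorem of [1] needs none of these. It is not claimed that the BFGS update satisfies the bounds on $H^{(k)}$.
- The counterexamples use the freedom to choose the matrices within those bounds.
- Theorem 5.3 does not cover rules which lower the weight only after the predicted reduction has become small.
- No numerical experiments are reported.
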